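# Optimal rates for deciding whether a support is convex, in dimension three and higher

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe $n$ independent points from a density on $\mathbb R^d$, $d\ge3$, and must decide whether its support $S$ is convex or differs from every convex set by volume at least $\varepsilon$. We find, up to constant factors, the smallest $\varepsilon$ for which this is possible. It is $n^{-4/7}(\log n)^{1/7}$ for $d=3$ and $n^{-(5d+1)/((d+1)(2d+1))}$ for $d\ge4$. Here $S$ lies in the unit ball and satisfies an exterior regularity condition, and the density is the restriction to $S$ of an unknown Hölder function of order $d/2$ that is bounded away from zero. For $d\ge4$ the same rate holds for the uniform distribution on an arbitrary Borel subset of the unit ball that contains a ball of given radius. The rate is polynomially faster than the optimal rate for estimating a set known to be convex.

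**MSC subject classifications:** Primary 62G10; secondary 62C20, 52A22.

**Keywords and phrases:** Convexity, minimax testing, set estimation, Macbeath regions, halfspace depth.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent random vectors with distribution $\mu$ and density $f$. Suppose that $f$ is positive on a subset $S$ of the closed unit ball $\mathbb B\subset\mathbb R^d$ and zero elsewhere. Write $|\cdot|$ for the volume of a set and let
$$\delta(S)=\inf\{|S\triangle K|: K\text{ convex}\}.$$
We study the testing problem
$$\begin{cases}H_0: S\text{ is convex},\\ H_1:\delta(S)\ge\varepsilon,\end{cases}$$
and ask how fast $\varepsilon$ may tend to zero while both error probabilities remain small.

Delicado, Hernández and Lugosi (2014), motivated by the tuning of ISOMAP, asked whether convexity of a support can be decided from a sample. Their rule looks for data points near the midpoints of pairs of observations. It is eventually correct for each fixed density that is bounded above and below on a Jordan measurable support. Aaron, Cholaquidis and Fraiman (2017) gave a test of controlled asymptotic level for Lipschitz densities, based on the largest empty ball in the convex hull. Both results concern a fixed alternative, and leave open how much non-convexity a sample of given size can reveal.

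A natural benchmark is $n^{-2/(d+1)}$, the minimax rate for estimating a convex body from a uniform sample; see the survey of Brunel (2018). In Gaussian white noise, testing convexity of a Hölder function is as hard as estimating it, up to logarithms (Juditsky and Nemirovski, 2002). For support boundaries, Reiß and Wahl (2019) found faster testing rates when the null hypothesis is a single curve. Convexity has also been tested from richer data. Berman, Murzabulatov and Raskhodnikova (2016) showed that one-sided testing in the plane takes $\Theta(\varepsilon^{-4/3})$ uniform points labelled as inside or outside $S$. Rademacher and Vempala (2004) allow membership queries. In our problem no point outside $S$ is ever observed.

We determine the optimal separation for every $d\ge3$. It is of order
$$\varepsilon_n=\begin{cases}n^{-4/7}(\log n)^{1/7},&d=3,\\[2pt] n^{-\frac{5d+1}{(d+1)(2d+1)}},&d\ge4,\end{cases}\tag{1}$$
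under either of two assumptions. The first allows an unknown Hölder density of order $d/2$, bounded away from zero, and asks for mild exterior regularity of $S$. The second, for $d\ge4$, takes the density to be uniform and asks only that $S$ contain a ball of given radius.

Section 2 describes a rule that attains (1). It keeps the idea of Delicado, Hernández and Lugosi of looking between two observations, but counts points in very thin cones along chords near the boundary. Nearly all these cones are empty under both hypotheses. The evidence is a small deficit in their total weighted count. Section 3 shows that no rule improves on (1), even for uniform densities on sets with $C^{1,1}$ boundary. It also shows that smoothness of the density cannot be dropped. Auxiliary lemmas are in the Appendix.

## 2. A decision rule that attains the optimal rate

Fix $d\ge3$, $r\in(0,1/2]$ and $L\ge1$. Throughout, $S\subset\mathbb B$ and $f=F1_S$, where $F:\mathbb B\to[1/L,L]$. We denote Euclidean balls by $B(z,\rho)$. We require one of the following conditions.

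**Assumption 1.** For every $x\in\mathbb B$ there is a polynomial $\pi_x$ of degree less than $d/2$ with $|F(z)-\pi_x(z)|\le L|z-x|^{d/2}$ on $\mathbb B$. The set $S$ is closed, and for all $z\notin S$ and $0<\rho\le r$, the ball $B(z,\rho)$ contains a ball of radius $r\rho$ disjoint from $S$.

The condition on $S$ holds for all closed convex sets and, with suitable $r$, for sets with Lipschitz boundary.

**Assumption 2.** $d\ge4$, $F=1/|S|$ is constant, and $S$ is a Borel set containing some ball of radius $r$.

**Theorem 1.** *Fix one of the two assumptions and $\alpha\in(0,1)$. There are a constant $C=C(d,r,L,\alpha)$ and a decision rule such that, for all large $n$ and all $f$ satisfying the assumption,*
$$\mathbb P\{\text{reject }H_0\}\le\alpha\ \text{ if $S$ is convex},\qquad \mathbb P\{\text{accept }H_0\}\le\alpha\ \text{ if }\delta(S)\ge C\varepsilon_n .$$

We write $a\lesssim b$ if $a\le Cb$ with $C$ depending only on $d,r,L$. Constants written $C_d$ depend only on $d$, and $n$ is always large. Put
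$$J_n=n^{\frac{d-1}{d+1}},\qquad \Lambda_n=\begin{cases}\log n,&d=3,\\1,&d\ge4,\end{cases}\qquad \eta=\Big(\frac{\Lambda_n}{J_n}\Big)^{\frac1{2d+1}},\qquad \tau_n=\eta^{3d/2-1}\varepsilon_n.$$
Then $\varepsilon_n=\eta J_n/n$. For a convex body $K$ and a point $p$, let
$$M_K(p)=(K-p)\cap(p-K),\qquad V_K(p)=|M_K(p)|.$$
For $p\in K$, the set $p+M_K(p)$ is the *Macbeath region* of $K$ at $p$. Lemma 2 collects its properties.

We first define a basic rule, which uses four independent samples $\mathcal X_0,\dots,\mathcal X_3$ of size $n$. Let $P_0$ be the convex hull of $\mathcal X_0$, and $P$ that of $\mathcal X_0\cup\mathcal X_1\cup\mathcal X_2$.

*Cells.* Let $A$ be a large constant. Among the points with $1/(An)\le V_{P_0}(p)\le A/n$, choose a maximal family $p_1,\dots,p_J$ for which the sets $p_j+M_j/2$ are disjoint, where $M_j=M_{P_0}(p_j)$. This follows the cap covering construction of Bárány and Larman (1988). By Lemma 2(a), these sets lie in the part of $P_0$ where $V_{P_0}\lesssim1/n$, so Lemma 2(c) gives $J\lesssim J_n$. Let $\|\cdot\|_j$ be the norm with unit ball $M_j$, and put
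$$E_j=p_j+M_j\subset P_0,\qquad Q_j=p_j+AM_j .$$

*Cones.* For $x\in\mathcal X_1\cap Q_j$ and $y\in\mathcal X_2\cap Q_j$, form the cone
$$\Gamma_j(x,y)=\operatorname{conv}\big(\{x\}\cup((1-\eta)y+\eta E_j)\big)\subset P,$$
and give it the weight $\max(\|x-y\|_j,\eta)^{-2}$. Let $\Psi(z)$ be the largest weight of a cone containing $z$, or zero if there is none.

*Counts.* Let $\rho_n=n^{-1/d}\log n$. Under Assumption 1, let $\Sigma$ be the set of points of $P$ within distance $\rho_n$ of $\partial P$. Under Assumption 2, let $\Sigma=P$. With an estimator $\widehat F$ specified in the proof of Proposition 2, define
$$T(\psi)=\int\psi\widehat F-\frac1n\sum_{z\in\mathcal X_3}\psi(z).$$
For a constant $\kappa$, the basic rule is
$$\text{reject }H_0\quad\text{if}\quad T(1_\Sigma)>\kappa\varepsilon_n\ \text{ or }\ T(\Psi)>\kappa\tau_n .$$
Under Assumption 1 it also rejects if $P$ contains a ball of radius $r\rho_n$ with no point of $\mathcal X_3$.

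The theorem follows from two propositions. The first uses no regularity of $S$ or $F$ beyond the bounds $1/L\le F\le L$.

**Proposition 1** (The deficit under $H_1$). *For a suitable $A$ there are $c,C>0$ such that, if $\delta(S)\ge C\varepsilon_n$, then with probability at least $c$,*
$$|P\setminus S|\ge c\,\delta(S)\qquad\text{or}\qquad\int_{P\setminus S}\Psi\ge c\,\eta^{3d/2-1}\delta(S).$$

**Proposition 2** (The error of the statistics). *Suppose Assumption 1 or 2 holds. There is $c_0>0$ such that $P$ contains a ball of radius $c_0$ with probability $1-o(1)$, uniformly in $f$. Let $\mathcal E$ be the event that this happens and $P\setminus S\subset\Sigma$. Put $e(\psi)=T(\psi)-\int_{P\setminus S}\psi F$. Then*
$$\mathbb E\,|e(1_\Sigma)|1_{\mathcal E}\lesssim\varepsilon_n,\qquad \mathbb E\,|e(\Psi)|1_{\mathcal E}\lesssim\tau_n .$$

*Proof of Theorem 1.* If $S$ is convex, then $P\subset S$. An empty ball of radius $r\rho_n$ in $P$ would contain an empty cube of a fixed grid of mesh comparable to $\rho_n$. This has probability $O(ne^{-c\log^dn})$. By Proposition 2, the basic rule rejects with probability at most $C/\kappa+o(1)$.

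Now let $\delta(S)\ge C'\kappa\varepsilon_n$, with $C'$ large. The event $P\setminus S\not\subset\Sigma$ can occur only under Assumption 1. On it, $P$ contains a ball of radius $r\rho_n$ disjoint from $S$, so the rule rejects. The two propositions therefore give a rejection probability of at least $c-C/\kappa-o(1)$.

Apply the basic rule to $R$ disjoint parts of the data, and reject if any application rejects. Choose $R$ with $(1-c/2)^R\le\alpha$, and then choose $\kappa$ large. Dividing the sample size by $4R$ changes $\varepsilon_n$ by a bounded factor. ∎

*Proof of Proposition 1.* Write $\delta=\delta(S)$. We often use the elementary fact that
$$0\le Z\le z_0,\quad \mathbb EZ\ge pz_0\quad\Longrightarrow\quad\mathbb P\{Z\ge pz_0/2\}\ge p/2.\tag{2}$$

**Step 1: deterministic inner and outer bodies.** The depth of a point $z$ is the infimum of $\mu(H)$ over closed halfspaces $H\ni z$. Hayakawa, Lyons and Oberhauser (2023) proved that a point of depth at least $(3d+1)/n$ lies in the convex hull of $n$ independent observations with probability at least $1/2$. Let $D$ be the set of such points, so that
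$$\mathbb P\{z\in P_0\}\ge1/2\qquad(z\in D).\tag{3}$$
The complement of $D$ is the union of the open halfspaces of mass less than $(3d+1)/n$. Hence $D\subset\mathbb B$ is compact and convex. If a closed halfspace $H$ misses $D$, then by Helly's theorem $d+1$ of these open halfspaces cover $H\cap\mathbb B$. Thus, for closed and then for open halfspaces,
$$H\cap D=\emptyset\quad\Longrightarrow\quad|S\cap H|\le t_0:=L(d+1)(3d+1)/n.\tag{4}$$
Put $t=2^{d+1}t_0$ and define the convex sets
$$D_1=\{V_D\ge t\},\qquad D_2=\{V_D\ge2^dt\},\qquad N=\Big\{x:\frac{3p+x}4\in D\text{ for all }p\in D_1\Big\}.$$
Some point has depth at least $1/(d+1)$, and depth is Lipschitz because $f\le L1_{\mathbb B}$. So the depth is $\gtrsim1$ on a ball of radius $\gtrsim1$. In particular $D_2$ contains a ball of radius $\gtrsim1$, and
$$D_2\subset D_1\subset D\subset N\subset7\mathbb B.$$

**Step 2: the cells imitate Macbeath regions of $D$.** Call $p\in\partial D_2$ *clean* if $|(p+M_D(p)/2)\setminus S|\le c_1t$, where $c_1=c_1(d)$ is small. We claim that for large $A$ and every clean $p$, with probability at least $c_2=c_2(d,L)>0$ there is a $j$ with
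$$p-p_j\in2M_j,\qquad M_D(p)\subset C_dM_j.\tag{5}$$

By John's theorem we can choose $d+1$ disjoint ellipsoids in $p+M_D(p)/2$, each of volume at least $t/C_d$, such that any simplex with one vertex in each contains $p+M_D(p)/C_d$. If $c_1$ is small, each ellipsoid has $\mu$-mass comparable to $1/n$.

Next choose $\theta_1,\dots,\theta_d$ in the polar body of $D-p$, with maximal absolute determinant. By Cramer's rule, every point of the polar body is a combination of these vectors with coefficients in $[-1,1]$. Therefore $M_{P_0}(p)\subset dM_D(p)$ whenever $\mathcal X_0$ avoids the halfspaces $\{x:\langle\theta_i,x-p\rangle>1\}$. These halfspaces miss $D$, so by (4) they have mass $\lesssim1/n$.

With probability at least $c_2(d,L)$, the sample $\mathcal X_0$ meets all the ellipsoids and none of the halfspaces. Then $M_D(p)/C_d\subset M_{P_0}(p)\subset dM_D(p)$, so $p$ is eligible as a cell centre when $A$ is large. By maximality, $p+M_{P_0}(p)/2$ meets some $p_j+M_j/2$. Lemma 2(a) gives $M_{P_0}(p)\subset3M_j$, and (5) follows.

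The remaining points affect little volume. For any fixed $C$,
$$\Big|\bigcup_{p\in\partial D_2\text{ not clean}}(p+CM_D(p))\Big|\lesssim|D\setminus S|.\tag{6}$$
Indeed, a maximal disjoint family of the sets $p+M_D(p)/2$, with $p$ not clean, has $\lesssim|D\setminus S|/t$ members. By Lemma 2(a), bounded dilates of its members cover the union.

**Step 3: cases in which the convex hull suffices.** We use the following observation.

(∗) Suppose a measure of mass $\gtrsim\delta$ is carried by triples $(x,q,z)$ with $x\in S$, $q\in D$ and $z\in[x,q]\setminus S$. Suppose $(x,z)$ has density $\lesssim n$, and $x$ and $z$ have densities $\lesssim1$. Then $|P\setminus S|\gtrsim\delta$ with probability $\gtrsim1$.

To see this, restrict the measure to $q\in P_0$. By (2) and (3), a quarter of the mass remains with probability at least $1/4$. Conditionally on $\mathcal X_0$, apply Lemma 3 with $u_1=u_2=1$ to the remaining density of $(x,z)$ multiplied by $f(y)$. The points $z$ that it produces lie in $P\setminus S$.

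Suppose first that $|S\setminus N|>\delta/2$. For $x\notin N$ there are $p\in D_1$ and an affine function $\ell$ with $\ell(p)=0$, $\ell\le1$ on $D$, and $\ell(x)>4$. Since $\ell\ge-1$ on $p+M_D(p)$, the set $(x+p+M_D(p))/2$ lies in $\{\ell>1\}$. Its volume is at least $2t_0$. By (4),
$$Z(x)=\tfrac12(x+D)\setminus(D\cup S)$$
has volume at least $t_0$. Give $(x,z)$ the density $1\{x\in S\setminus N,\ z\in Z(x)\}/|Z(x)|$, and put $q=2z-x$. For fixed $z$, all the possible points $x$ lie in one halfspace that misses $D$. By (4), the density of $z$ is at most one. So (∗) applies.

Suppose next that $|D\setminus S|>c_*\delta$, where $c_*$ is a small constant fixed below. Then (2) and (3) give $|P\setminus S|\gtrsim\delta$ with probability at least $1/4$.

In the remaining case we apply Lemma 1 below with $\beta=c_2/32$. It gives a convex body $K$ with $D_1\subset K\subset N$, and a measure $\lambda$ on triples $(x,q,s)$. Write $M=M_K$, $V=V_K$ and $z=(1-s)x+sq$. Then:

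* **(W1)** The total mass satisfies $\|\lambda\|\gtrsim\delta$.
* **(W2)** Almost everywhere, $x\in S$, $q\in\operatorname{int}K$, $z\notin S$, $c\le s\le1-c$ and $x-q\in CM(q)$.
* **(W3)** The density of $\lambda$ is $\lesssim1/V(q)$, and each of $x,q,z$ has density $\lesssim1$.
* **(W4)** For every displacement $q\mapsto y$, the mass of the event $y\notin S$ is at most $\beta\|\lambda\|$.

Here a *displacement* is a Markov kernel, defined on a subset of $\operatorname{int}K$, such that $y\in q+M(q)/10$ and the image of Lebesgue measure has density at most $15^d$. The constants in (W1)–(W3) do not depend on $A$ or on how small $c_*$ is.

If $q\in D_2$, then $q+M_D(q)/2\subset D_1\subset K$ by Lemma 2(a), so $V(q)\ge t$. Hence (∗) applies if $\lambda\{q\in D_2\}\ge\|\lambda\|/2$. From now on we assume that at least half of the mass has $q\notin D_2$, and we discard the rest.

**Step 4: assigning a cell to $q$.** Let $q\in\operatorname{int}K\setminus D_2$, and let $p$ be its nearest point in $D_2$. Let $H\ni q$ be the closed halfspace bounded by the hyperplane through $p$ orthogonal to $q-p$. On $H$ we have $V_D\le V_D(p)=2^dt$, so $|D\cap H|\le C_dt$ by Lemma 2(b).

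The set $D\cap H$ contains half of $p+M_D(p)$, and hence a translate of $M_D(p)/2$. By Lemma 2(d), $D\cap H\subset p+C_dM_D(p)$. The definition of $N$ then gives $N\cap H\subset p+4C_dM_D(p)$. For $v\in M(q)$, one of $q\pm v$ lies in $N\cap H$. Consequently, with a new $C_d$,
$$q-p\in C_dM_D(p),\qquad M(q)\subset C_dM_D(p).\tag{7}$$
Enlarging $C_d$ again, we may use the same point $p=p(q)$ for all such $q$ in one piece of the partition of Lemma 2(e).

By (6) and (W3), if $c_*$ is small, the mass on which $p(q)$ is clean is at least $\|\lambda\|/4$. Call such a $q$ *served* if (5) holds for $p(q)$, and let $j(q)$ be the first index for which it holds. By (2), with probability at least $c_2/2$ the served points carry mass at least $c_2\|\lambda\|/8$. Fix such an outcome of $\mathcal X_0$. For served $q$ and $j=j(q)$,
$$q-p_j\in C_dM_j,\qquad M(q)\subset C_dM_j.\tag{8}$$

We claim that, for any fixed $C_1$, all served $q$ outside a set of volume $\lesssim\varepsilon_n$ satisfy
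$$C_1\eta M_j\subset M(q),\qquad V(q)\gtrsim\frac{\eta^{d/2}}n\max_{v\in M(q)}\|v\|_j.\tag{9}$$
Fix $j$ and choose affine coordinates with $p_j=0$ and $\mathbb B\subset M_j\subset\sqrt d\,\mathbb B$. By (8), we may intersect $K$ with a ball of bounded radius without changing $M(q)$ for the points assigned to $j$. The points within distance $C_1\sqrt d\,\eta$ of the boundary of this intersection have volume $\lesssim\eta$. All other points satisfy the first part of (9).

The set $M(q)\cap e_i^\perp$ is the centred Macbeath region of a $(d-1)$-dimensional section. By Lemma 2(c) in dimension $d-1$ and Fubini's theorem, its $(d-1)$-volume exceeds $\eta^{d/2}$ for every coordinate vector $e_i$, except on a set of volume $\lesssim(\eta^{d/2})^{2/d}=\eta$. Given $v\in M(q)$, choose $i$ with $|\langle v,e_i\rangle|\ge|v|/\sqrt d$. The cone with apex $v$ over the $i$th section lies in $M(q)$ and has volume $\gtrsim|v|\eta^{d/2}$. Returning to the original coordinates multiplies volumes by a factor comparable to $1/n$. Summing over $j$ proves the claim, since $J\eta/n\lesssim\varepsilon_n$.

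**Step 5: the cones cover enough of the complement of $S$.** For served $q$ satisfying (9), draw $w$ uniformly from $E_{j(q)}$ and define $y$ by
$$q=(1-\eta)y+\eta w .$$
By (8), $\|y-q\|_j\le C_d\eta$. So $y\in q+M(q)/10$ if $C_1$ is large, and then $q\in y+M(y)/4$. By Lemma 2(e), at most $15^d$ values of $j$ can produce a given $y$. For fixed $j$ and $w$, the map $q\mapsto y$ expands volume. We have therefore defined a displacement.

The points that fail (9) carry mass $\lesssim\varepsilon_n$, which is at most $c_2\|\lambda\|/32$ when $\delta/\varepsilon_n$ is large. Discard them, and discard the event $y\notin S$. By (W4), the remaining mass is at least $c_2\|\lambda\|/16\gtrsim\delta$. If $A$ is large, (W2) and (8) show that on this part
$$x,y\in S\cap Q_j,\qquad z\in\Gamma_j(x,y)\setminus S .$$

Split this part according to the dyadic number $W$ with $W/2<\max(\|x-y\|_j,\eta)\le W$, so that $\eta\le W\lesssim1$. Let $m_W$ be the mass at level $W$, and put
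$$u_1=W\eta^{d/2},\qquad u_2=W\eta^{d-1}.$$
We check the hypotheses of Lemma 3 for $(x,y,z)$ at level $W$.

Each variable has density $\lesssim1$, by (W3) and the definition of a displacement. By (W2) and (9), $V(q)\gtrsim u_1/n$, so $(x,q,s)$ has density $\lesssim n/u_1$. Since $s\in[c,1-c]$, the same bound holds for $(x,q)$, $(x,z)$ and $(q,z)$. After the displacement it also holds for $(x,y)$ and $(y,z)$.

For fixed $j$, the density of $(x,y,s,w)$ is $\lesssim n^2/u_1$, and
$$z=(1-s)x+sy+s\eta(w-y).$$
Replacing $w$ by $z$ multiplies the density by $(s\eta)^{-d}$. Given $x,y,z$, the variable $s$ is confined to an interval of length $\lesssim\eta/W$, since $\|w-y\|_j\lesssim1$. Only boundedly many $j$ contribute at each $y$. Thus $(x,y,z)$ has density $\lesssim n^2/(u_1u_2)$.

The levels that fail the condition $m_W\ge C/(nu_1)$ of Lemma 3 have total mass $\lesssim n^{-1}\eta^{-1-d/2}$. This is $o(\varepsilon_n)$, because $n\varepsilon_n\ge\eta^{-2d}$. For every other level, with probability at least $1/2$, there is a set $U_W\subset P\setminus S$ on which $\Psi\ge W^{-2}$ and
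$$|U_W|\gtrsim u_1u_2m_W=W^2\eta^{3d/2-1}m_W .$$
The weights $W^{-2}$ are geometric, so $\Psi\ge\frac34\sum_WW^{-2}1_{U_W}$. By (2), with probability at least $1/4$ the successful levels have total mass $\gtrsim\delta$. Then $\int_{P\setminus S}\Psi\gtrsim\eta^{3d/2-1}\delta$. ∎

The next lemma is the geometric core of the argument. It turns distance from convexity into a well spread family of chords that leave $S$.

**Lemma 1.** *For every $\beta\in(0,1)$ there is $c_*>0$ with the following property. If $|S\setminus N|\le\delta/2$ and $|D\setminus S|\le c_*\delta$, then there are a convex body $K$ with $D_1\subset K\subset N$ and a measure $\lambda$ satisfying (W1)–(W4). The constants depend only on $d,L,\beta$.*

*Proof.* Fix a small $\theta\in(0,1)$. Among convex bodies between $D_1$ and $N$, let $K$ minimize
$$|K\setminus S|+\theta|S\setminus K|.$$
This is a version of the excess mass criterion of Hartigan (1987). A minimizer exists by Blaschke's selection theorem. Write $\Delta(x)=\operatorname{conv}(K\cup\{x\})\setminus K$. Comparing $K$ with smaller and larger bodies gives
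$$|(K\setminus K')\setminus S|\le\theta|K\setminus K'|\quad\text{for convex bodies }D_1\subset K'\subset K,\tag{10}$$
$$|\Delta(x)\setminus S|\ge\tfrac\theta2|\Delta(x)|\quad\text{for }x\in N.\tag{11}$$
Also $|K\setminus S|+|(S\cap N)\setminus K|\ge\delta/2$. Let $\theta'\le1/4$ be a small constant, chosen after $\theta$, and let $c_*\le\theta'/2$.

**Case 1: $|K\setminus S|\ge\theta'\delta$.** The set $Z=\operatorname{int}K\setminus(S\cup D)$ has volume at least $\theta'\delta/2$. We show that
$$|(z+M(z)/5)\setminus S|\le C_d\theta V(z)\qquad(z\in Z).\tag{12}$$
By Lemma 2(b), there is an affine function $\ell_1$ with $\min_K\ell_1=0$, $\ell_1(z)=1$ and $|K\cap\{\ell_1\le1\}|\le C_dV(z)$.

Choose a linear function $\varphi$ with $\varphi(z)>\max_D\varphi$, and let $h_1,h_N$ be its maxima on $D_1,N$. The definition of $N$ gives $\max_D\varphi\ge(3h_1+h_N)/4$. So $\ell_2=(h_N-\varphi)/(h_N-h_1)$ is nonnegative on $K$, at least $1$ on $D_1$, and at most $3/4$ at $z$.

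Put $\ell=\ell_2+\ell_1/20$. The cap $K\cap\{\ell<1\}$ misses $D_1$. It lies in $K\cap\{\ell_1\le20\}$, whose volume is at most $20^dC_dV(z)$ by dilation about a zero of $\ell_1$ in $K$. Since $\ell\ge0$ on $z+M(z)$ and $\ell(z)\le4/5$, we have $\ell\le24/25$ on $z+M(z)/5$. So the cap contains this set, and (10) gives (12).

Give $z$ Lebesgue measure on $Z$. Draw $s$ uniformly from $[1/3,2/3]$ and $v$ uniformly from $M(z)/10$, and put
$$x=z-sv,\qquad q=z+(1-s)v.$$
Let $\lambda$ be the resulting measure, restricted to $x\in S$. Given $z$, the points $x$ and $q$, and any displacement $y$ of $q$, lie in $z+M(z)/5$ and have densities at most $C_d/V(z)$. By (12), each of the events $x\notin S$ and $y\notin S$ has conditional probability at most $C_d\theta$. For small $\theta$ this proves (W1) and (W4).

By Lemma 2(a), the sets $M(x)$, $M(q)$, $M(z)$ agree up to a factor of two, which gives (W2). The map $(z,v)\mapsto(x,q)$ has Jacobian one, so $\lambda$ has density $\lesssim1/V(q)$. For fixed $x$, the point $z$ lies in $x+M(x)$, so $x$ has bounded density. The same holds for $q$, and (W3) follows.

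**Case 2: $|K\setminus S|<\theta'\delta$.** Now $O=(S\cap N)\setminus K$ has volume at least $\delta/4$. Fix $x\in O$ and place the origin at $x$. On the cone $\mathcal C$ generated by $K$, define
$$a(v)=\max\{\sigma:v\in\sigma K\},\qquad b(v)=\min\{\sigma\ge 0:v\in\sigma K\}.$$
Both functions are positively homogeneous, $a$ is superadditive, and $b$ is subadditive. Moreover $K=\{b\le1\le a\}$ and $\Delta(x)=\{a<1\}$.

Rays that only graze $K$ account for little of $\Delta(x)$. Precisely, for small $\gamma$,
$$|\{a<1,\ a\le(1+3\gamma)b\}|\lesssim\gamma|\Delta(x)|.\tag{13}$$
To prove this, let $v_0$ be the centre of a ball of radius $\gtrsim1$ in $K$. As $N$ is bounded, $b(v_0)\le(1-c)a(v_0)$. A line parallel to $v_0$ meets $\mathcal C$ in a half-line $\{v+\sigma v_0:\sigma\ge0\}$. Write $a_\sigma,b_\sigma$ for the values along it. Then
$$b_\sigma\le b_0+\sigma b(v_0)\le a_0+(1-c)(a_\sigma-a_0).$$
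If the point with parameter $\sigma$ belongs to the set in (13), it follows that $a_\sigma-a_0\lesssim\gamma a_0$ and $a_0<1$. By concavity, $a<2$ on an initial segment of length $\gtrsim\sigma/\gamma$. Integrating over the lines proves (13), since $|\{a<2\}|=2^d|\Delta(x)|$.

Call $z$ *good for $x$* if
$$z\notin S,\qquad\gamma\le a(z)\le1-\gamma,\qquad a(z)>(1+3\gamma)b(z).$$
By (11) and (13), we can fix $\gamma\le1/4$ so that the good points have volume at least $\theta|\Delta(x)|/4$. Let $\lambda$ have density $1/|\Delta(x)|$ on the triples $(x,q,s)$ for which $x\in O$, the point $z=(1-s)x+sq$ is good for $x$, and $1+\gamma\le a(q)\le1+2\gamma$.

Given $x$ and a good $z$, the number $s=a(z)/a(q)$ ranges over a subinterval of $[\gamma/2,1-\gamma]$ of length at least $\gamma^2/2$, and $dq=s^{-d}dz$. So the density of $x$ is comparable to one on $O$. This gives (W1).

The points $q\pm\frac\gamma2(q-x)$ satisfy $b\le1\le a$. Hence $x-q\in(2/\gamma)M(q)$, and (W2) holds. Superadditivity gives $a\le2a(q)<4$ on $q+M(q)$, so $V(q)\le4^d|\Delta(x)|$. Thus $\lambda$ has density $\lesssim1/V(q)$. Together with (W2), this bounds the density of $q$.

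The density of $(x,z)$ is $\lesssim1/|\Delta(x)|\le1/|\Delta(z)|$, because $\Delta(z)\subset\Delta(x)$. If $z$ is good for $x$, then $z+\gamma(z-x)\in\Delta(z)$. So for fixed $z$, the point $x$ ranges over a set of volume at most $\gamma^{-d}|\Delta(z)|$. This bounds the density of $z$ and proves (W3).

Finally, a displaced point $y$ lies in $K$ and has density $\lesssim1$. The mass of $y\notin S$ is therefore $\lesssim|K\setminus S|<\theta'\delta$. None of the constants in this case depends on $\theta'$, so (W4) holds once $\theta'$ is small. ∎

*Proof of Proposition 2.* By Step 1 above, the depth is $\gtrsim1$ on a ball of radius $\gtrsim1$. Apply the theorem of Hayakawa, Lyons and Oberhauser to disjoint subsamples of bounded size. It shows that the vertices of a regular simplex inscribed in this ball lie in $P$ with probability $1-o(1)$. This gives $c_0$.

Under Assumption 2, fix a grid of cubes of diameter $r$. Let $\widehat F$ be the maximum, over these cubes, of the fraction of $\mathcal X_3$ in the cube divided by its volume. One cube lies in $S$, and boundedly many meet $\mathbb B$. So $\mathbb E|\widehat F-F|\lesssim\zeta_n:=n^{-1/2}$.

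Under Assumption 1, let $B(o,\varrho)$ be a largest ball in $P$ and put $h=n^{-1/(2d)}$. For $x\in P$, let $B_x=(1-h)x+hB(o,\varrho/2)$. On $\mathcal E$, this ball has distance at least $hc_0/2>\rho_n$ from $\partial P$, so it lies in $S$. Let $k_x$ be the polynomial of degree less than $d/2$ such that $\int_{B_x}k_x\pi=\pi(x)$ for all polynomials $\pi$ of degree less than $d/2$. By scaling, $|k_x|\lesssim h^{-d}$ on $B_x$. The estimator
$$\widehat F(x)=\frac1n\sum_{z\in\mathcal X_3\cap B_x}k_x(z)$$
has conditional bias $\lesssim h^{d/2}$ and variance $\lesssim1/(nh^d)$. Its mean absolute error is thus $\lesssim\zeta_n:=n^{-1/4}$.

In both cases, on $\mathcal E$ and for $\psi\in\{1_\Sigma,\Psi\}$,
$$\mathbb E\big[|e(\psi)|\,\big|\,\mathcal X_0,\mathcal X_1,\mathcal X_2\big]\lesssim\zeta_n\int\psi+\Big(\frac1n\int\psi^2\Big)^{1/2}.\tag{14}$$
Take $\psi=1_\Sigma$. Under Assumption 2 the bound is $O(n^{-1/2})=o(\varepsilon_n)$, since $d\ge4$. Under Assumption 1 we have $|\Sigma|\lesssim\rho_n$, and the bound is $O(n^{-1/4-1/d}\log n)$. This is also $o(\varepsilon_n)$: the exponent in (1) is $4/7$ for $d=3$, is $7/15$ for $d=4$, and is less than $5/(2d+2)<1/4+1/d$ for $d\ge5$.

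Now take $\psi=\Psi$. The cone $\Gamma_j(x,y)$ lies in $[x,y]+(A+1)\eta M_j$, so its volume is $\lesssim\max(\|x-y\|_j,\eta)\eta^{d-1}/n$. Summing over cells and pairs gives
$$\mathbb E\int\Psi^2\lesssim\frac{J_n\eta^{d-1}}n\int_{|v|\le C}\frac{dv}{\max(|v|,\eta)^3}\lesssim\frac{J_n\eta^{d-1}\Lambda_n}n=n\tau_n^2 .$$
In the same way, $\mathbb E\int\Psi\lesssim J_n\eta^{d-1}/n=\tau_n\eta^{-(d+2)/2}$. Finally $\zeta_n\le\eta^{(d+2)/2}$, because $2(d-1)(d+2)<(d+1)(2d+1)$. Now (14) gives the result. ∎

## 3. No decision rule attains a faster rate

**Theorem 2.** *Let $d\ge3$. There are $r_0,L_0$, depending only on $d$, with the following property. For every $\alpha\in(0,1)$ there is $c>0$ such that, for all large $n$ and every decision rule, there are a convex set $S_0$ and a set $S_1$ with $\delta(S_1)\ge c\varepsilon_n$ for which, under uniform sampling,*
$$\mathbb P_{S_0}\{\text{reject }H_0\}+\mathbb P_{S_1}\{\text{accept }H_0\}\ge1-\alpha .$$
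*Both sets lie in $\mathbb B$, have $C^{1,1}$ boundary, contain a ball of radius $r_0$, and satisfy Assumption 1 with $r_0,L_0$.*

Thus Theorem 1 is optimal under both assumptions whenever $r\le r_0$ and $L\ge L_0$.

The proof compares two random boundaries. Both have patches that are almost straight in one random direction. Under the alternative, some patches bend slightly the wrong way in that direction. The two laws of the bending have many equal moments, a device of Lepski, Nemirovski and Spokoiny (1999). Random heights and slopes hide the patches further.

*Proof of Theorem 2.* Put $m=d-1$ and write $x=(x_0,x')\in\mathbb R\times\mathbb R^{m-1}$. Implied constants depend only on $d$. Let $u=c'\eta$, where $c'\in(0,1)$ is chosen at the end.

**Patches.** Let $g(x)=-|x|^2-|x'|^2$. Choose a smooth $\chi:\mathbb R^m\to[0,1]$ that equals one on $B(0,2)$, is supported in the interior of some ball $B(0,R)$, and has Hessian of norm at most one. Define $\rho$ by $\rho(0)=0$ and by letting $\rho'(s)$ equal $0$, $4s-1$, $2$, $2s$ on $[0,\frac14]$, $[\frac14,\frac34]$, $[\frac34,1]$, $[1,\infty)$, respectively. Then $\rho$ is convex and $C^{1,1}$, with $0\le s^2-\rho(s)\le1/8$ and $\rho(s)=s^2$ for $s\ge1$.

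For an affine function $\ell$, a vector $b\in\mathbb R^{m-1}$ and a number $\omega$, all sufficiently small, put
$$H_{\ell,b,\omega}(x)=|x|^2-\rho(|x|)+\chi(x)\big[\ell(x)+2x_0\langle b,x'\rangle-|b|^2x_0^2+\omega x_0^2\big].$$
Then $|H|\le1/2$, and $g+H$ has negative definite Hessian for $|x|>1$. On $B(0,2)$,
$$g+H=-\rho(|x|)-|x'-x_0b|^2+\ell(x)+\omega x_0^2.\tag{15}$$
So $g+H$ is concave if $\omega\le0$.

Suppose $\omega>0$, and write $k=g+H$ and $v=(1,b)/16$. For $|x|\le1/16$, (15) gives $k(x+v)+k(x-v)-2k(x)=\omega/128$. Each point $(x,y)$ with $k(x)<y<k(x)+\omega/256$ is then the midpoint of the points
$$\big(x\pm v,\ y\pm\tfrac12(k(x+v)-k(x-v))\big),$$
which lie just below the graph. Both maps preserve volume. Every convex set disagrees with the subgraph at one of the three points. So it differs from the subgraph by volume $\gtrsim\omega$ near this patch.

**Blocks.** By Lemma 4, there are laws $\nu_0$ on $[-1,0]$ and $\nu_1$ on $[-1,0]\cup\{1\}$, with $\nu_1\{1\}>0$, whose moments of order less than $p$ agree. The integer $p=p(d)$ is chosen below. Let
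$$\mathcal W=\{2^{-l}/R:0\le l\le\tfrac14\log_2(1/u)\}\ \text{ if }d=3,\qquad\mathcal W=\{1/R\}\ \text{ if }d\ge4,$$
where $l$ runs over the integers. For each $W\in\mathcal W$, fix disjoint balls $B(x_c,RW)\subset B(0,1)$, whose number is comparable to $W^{-m}$. Under the law $\mathsf P_i$, $i=0,1$, choose $W$ uniformly from $\mathcal W$ and put
$$G(x)=\chi(x)\ell(x)+\sum_cW^2H_{\ell_c,\,b_c,\,\xi_cu/W^2}\Big(\frac{x-x_c}W\Big).$$
Given $W$, all parameters are independent. The coefficients of $\ell$ and $\ell_c$ have a fixed smooth density with small compact support, $b_c$ is uniform on a small cube, and $\xi_c\sim\nu_i$.

We have $|G|\le\chi$, and $G$ has bounded $C^{1,1}$ norm. Since $g$ is quadratic, $g(x_c+Wx)/W^2$ differs from $g(x)$ by an affine function. So $g+G$ is concave under $\mathsf P_0$. The function $g+\chi$ is concave too.

Put $I(G)=\int(\chi-G)\in[0,C]$. Let $\pi_i$ be the probability measure proportional to a unit mass at $\chi$ plus $e^{-I(G)}\mathsf P_i(dG)$.

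Fix a convex body in $\frac12\mathbb B$ with $C^{1,1}$ boundary whose upper boundary, over a small cube, is the graph of $g$. Put $h=(C_0n)^{-2/(d+1)}$, with $C_0$ large. Over the cube, add to $g$ functions $hG_j((x-z_j)/\sqrt h)$ with disjoint supports, their number comparable to $h^{-m/2}\asymp J_n$. The $G_j$ are independent with law $\pi_i$.

The resulting set $S$ has uniformly $C^{1,1}$ boundary, which gives $r_0$ and $L_0$. It is convex when $i=0$. When $i=1$, each patch with $\xi_c=1$ contributes $\gtrsim uW^m/n$ to $\delta(S)$, and these contributions come from disjoint regions. Their sum over one block is $\lesssim u/n$ and has mean $\gtrsim u/n$. By Chebyshev's inequality, with probability $1-o(1)$,
$$\delta(S)\gtrsim uJ_n/n=c'\varepsilon_n.\tag{16}$$

A Poisson process of intensity $C_0n$ on $S$ has at least $n$ points with probability $1-o(1)$, and so can simulate the sample. It suffices to show that its two mixture laws are close. They are products over the blocks, together with a common factor.

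**The likelihood of one block.** Subtract $g$ and rescale. The data of a block become a Poisson process of unit intensity on $\{(x,y):-\chi(x)<y\le G(x)\}$. Let $\mathsf Q$ be its law when $G=\chi$. At a configuration $\{(x^j,y_j)\}_{j\le k}$, the likelihood with respect to $\mathsf Q$ is $e^{I(G)}\prod_j1\{y_j\le G(x^j)\}$. The mixture under $\pi_i$ therefore has density
$$\frac{1+\mathcal L_i}{\mathbb E_{\mathsf Q}(1+\mathcal L_i)},\qquad\mathcal L_i=\mathsf P_i\{y_j\le G(x^j)\text{ for all }j\}.$$
Both densities are at least $1/2$. So the squared Hellinger distance $\mathsf H^2$ between the mixtures is $\lesssim\mathbb E_{\mathsf Q}(\mathcal L_0-\mathcal L_1)^2$.

For $|y|\le1$ we have $1\{y\le G(x)\}=1_{[0,2]}(G(x)-y)$. Use this expression, extend the integrals in $y_1,\dots,y_k$ to $\mathbb R^k$, and apply Plancherel's theorem. This gives
$$\mathsf H^2\lesssim\sum_{k\ge1}\frac{C^k}{k!}\,\mathbb E|\Phi|^2,\qquad\Phi=\int e^{\mathrm i\sum_{j\le k}t_jG(x^j)}\,(\mathsf P_0-\mathsf P_1)(dG).\tag{17}$$
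In the expectation, all $x^j$ and $t_j$ are independent, $x^j$ is uniform on $B(0,R)$, and $t_j$ has density $\sin^2t/(\pi t^2)$. The quantity $\Phi$ is the average of its versions $\Phi_W$ conditional on $W$.

**Bounding $\Phi_W$.** Put $\omega=u/W^2$. Let $\sigma$ be the signed measure with weights $t_j\chi(x^j)$ at the points $x^j$. Let $\sigma_c$ have weights $t_jW^2\chi(\tilde x^j)$ at the points $\tilde x^j=(x^j-x_c)/W$. Define
$$\langle\sigma\rangle=1+|\sigma(1)|+|\sigma(x)|,\qquad Y_c=\omega|\sigma_c(x_0^2)|,\qquad\Theta_c=\max\{\langle\sigma\rangle,\langle\sigma_c\rangle,1/Y_c\},$$
where $\sigma(\varphi)=\int\varphi\,d\sigma$.

The characteristic functions in (17) factor over $\ell$ and the patches. We bound the difference of the two products by replacing one patch at a time. For any fixed $a$, averaging over $\ell$ and $\ell_c$ gives factors $\lesssim\langle\sigma\rangle^{-a}$ and $\lesssim\langle\sigma_c\rangle^{-a}$. Averaging over $b_c$ gives $m-1$ Fresnel integrals, whose product is $\lesssim|\sigma_c(x_0^2)|^{-(m-1)/2}$ uniformly in the linear part of the phase. The two averages over $\xi_c$ differ by $\lesssim\min(1,Y_c^p)$. Hence, if $p\ge a+m$,
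$$|\Phi_W|\lesssim\omega^{(m-1)/2}\sum_c\Theta_c^{-a}.\tag{18}$$
At most $k$ terms of this sum are nonzero. We claim that for $U\ge1$,
$$\mathbb P\{\Theta_c\le U\}\lesssim(kU)^{C_d}W^{2m}u^{m+4},\tag{19}$$
where $C_d$ does not depend on $a$ or $p$. Since $W\gtrsim u^{1/4}$, this is trivial if $U^2\gtrsim1/\omega$. So assume that $U^2\omega$ is small and $\Theta_c\le U$.

Order the weights of $\sigma_c$ as $|s_1|\ge|s_2|\ge\cdots$, padding with zeros if necessary. The bound on $\langle\sigma_c\rangle$ gives
$$|s_1+s_2|+|s_1|\,|\tilde x^1-\tilde x^2|\lesssim U+k|s_3|,$$
where points of weight zero are placed at the origin. The function $x_0^2$ is bounded and Lipschitz on $B(0,R)$. Therefore
$$\frac1{U\omega}\le|\sigma_c(x_0^2)|\lesssim U+k|s_3| .$$
It follows that three indices $j$ have $x^j\in B(x_c,RW)$ and $|t_j|\ge T$, where $T\asymp1/(kUu)$.

There are at most $k^3$ choices of these indices; call them $1,2,3$. The conditions on indices $2$ and $3$ have probability $\lesssim(W^m/T)^2$. Now condition on all variables except $(x^1,t_1)$. Since $\chi(x^1)=1$, the inequality $\langle\sigma\rangle\le U$ confines $t_1$ to an interval of length $2U$. Given $t_1$, it confines $x^1$ to a ball of radius $U/T$. As $|t_1|\ge T$, the conditional probability is $\lesssim UT^{-2}(U/T)^m$. Multiplying these bounds proves (19).

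Choose $a>C_d$, and then $p\ge a+m$. From (18) and (19),
$$|\Phi_W|\lesssim k\Big(\frac u{W^2}\Big)^{\frac{m-1}2},\qquad\mathbb E|\Phi_W|\lesssim k^C\Big(\frac u{W^2}\Big)^{\frac{m-1}2}W^mu^{m+4}.$$
For $W\le W'$ we use the first bound for $W'$ and the second for $W$, obtaining
$$\mathbb E|\Phi_W\Phi_{W'}|\lesssim k^Cu^{2d+1}\frac W{(W')^{d-2}} .$$
If $d\ge4$, there is one scale and $\mathbb E|\Phi|^2\lesssim k^Cu^{2d+1}$. If $d=3$, the sum of $W/W'$ over pairs $W\le W'$ is at most $2\,\#\mathcal W$. Averaging over the scales then gains a factor $1/\#\mathcal W\lesssim1/\log n$. In both cases (17) gives $\mathsf H^2\lesssim u^{2d+1}/\Lambda_n$.

Squared Hellinger distance is subadditive over products. For the whole process it is therefore $\lesssim J_nu^{2d+1}/\Lambda_n=(c')^{2d+1}$. Choose $c'$ so small that the total variation distance is at most $\alpha/2$. Together with (16), this proves the theorem. ∎

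Delicado, Hernández and Lugosi assume only that the density is bounded above and below on its support. In that generality, the exponent $1/d$ of nearest-neighbour distances cannot be improved. Some regularity of $F$ is therefore needed in Theorem 1.

**Proposition 3.** *Remove the smoothness condition on $F$ from Assumption 1, and let $r$ be small and $L$ large. For every $\gamma>0$, at separation $\varepsilon=n^{-1/d-\gamma}$, the sum of the two maximal error probabilities of any rule is at least $1-o(1)$.*

*Proof.* Put $\rho=n^{-1/d-\gamma/2}$. Inside a fixed cube in $\mathbb B$, place $\asymp\rho^{1-d}$ cubes of side $\rho$ against one facet, separated from each other and from the other facets by at least $2\rho$. Consider a Poisson process with intensity $C_0n\xi_c$ on small cube $c$ and $C_0n$ on the rest of the large cube. The $\xi_c$ are independent. Their law is carried by $[1,2]$ under the null, and by $[1,2]\cup\{0\}$, with an atom at zero, under the alternative. By Lemma 4 we may match the moments of order less than $p$.

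The normalized intensities belong to the stated class. Expanding the Poisson probabilities in power series shows that the two mixtures have total variation distance $O(\rho^{1-d}(n\rho^d)^p)$. This tends to zero for large $p$. Under the null the support is a cube. Under the alternative, with probability $1-o(1)$, a positive fraction of the small cubes is missing. Each missing cube lies midway between two translates contained in $S$, so $\delta(S)\gtrsim\rho$. ∎

## 4. Conclusions

Under Assumption 1 in dimension $d\ge3$, and under Assumption 2 in dimension $d\ge4$, the smallest uniformly detectable distance from convexity has the order given in (1). Non-convexity can thus be detected at a scale polynomially smaller than the minimax error of estimating a convex support.

Dimension three is critical. Chords of relative length $W$ contribute in proportion to $W^{d-3}$ to our bound on the variance of the statistic. For $d\ge4$ the longest chords in a cell dominate. For $d=3$ all scales contribute equally, and Theorem 2 shows that the resulting logarithm is unavoidable.

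The rule uses the constants $r$ and $L$, and we have not tried to make it computationally efficient. We have not treated the plane, and we do not claim that $d/2$ is the least smoothness for which Theorem 1 holds.

## Appendix: auxiliary lemmas

Parts (a)–(d) of the first lemma are classical; see Ewald, Larman and Rogers (1970) and Bárány and Larman (1988).

**Lemma 2.** *Let $K\subset\mathbb R^d$ be a convex body, $d\ge2$, and write $M=M_K$, $V=V_K$.*

*(a) $V$ is continuous and $V^{1/d}$ is concave on $K$. If $p'\in p+sM(p)$ with $0\le s<1$, then $(1-s)M(p)\subset M(p')\subset(1+s)M(p)$.*

*(b) If $V\le t$ on a halfspace $H$, then $|K\cap H|\le d^dt$. Every $p\in\operatorname{int}K$ lies on the boundary of such a halfspace with $t=V(p)$.*

*(c) $|\{p\in K:V(p)\le t\}|\le C_d|K|^{(d-1)/(d+1)}t^{2/(d+1)}$.*

*(d) If $E$ is an origin-symmetric convex body, $z+E\subset K$ and $|K|\le C|E|$, then $K\subset z+C'E$ with $C'=C'(d,C)$.*

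*(e) The interior of $K$ has a countable Borel partition such that $q'\in q+M(q)/3$ whenever $q,q'$ lie in one piece, and each set $y+M(y)/4$, $y\in\operatorname{int}K$, meets at most $15^d$ pieces.*

*Proof.* (a) Continuity is clear, and concavity follows from the Brunn–Minkowski inequality. Write $p'=p+sv$ with $v\in M(p)$. For $w\in M(p)$, the points $p'\pm(1-s)w$ are convex combinations of $p+v$ and $p\pm w$. For $w\in M(p')$, the points $p\pm w/(1+s)$ are convex combinations of $p'\pm w$ and $p-v$.

(b) If $z$ is the centroid of $K\cap H$, then $M(z)\supset((K\cap H)-z)/d$. For the second statement, use a supergradient of $V^{1/d}$ at $p$.

(c) Bárány and Larman (1988) showed that the union of the caps of volume at most $s|K|$ has volume at most $C_ds^{2/(d+1)}|K|$; see also Brunel (2018, Section 2.1). Combine this with (b).

(d) Put $E$ in John's position. The convex hull of $z+E$ and a point at distance $R$ from $z$ has volume at least $R/C_d$.

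(e) Take a maximal family of disjoint sets $q_k+M(q_k)/20$ with $q_k\in\operatorname{int}K$. By (a), the sets $q_k+M(q_k)/8$ cover $\operatorname{int}K$. Assign each point to the first of these that contains it. The first property follows from (a). If piece $k$ meets $y+M(y)/4$, then (a) gives $\frac23M(y)\subset M(q_k)\subset\frac{10}7M(y)$. So $q_k+M(q_k)/20$ lies in $y+M(y)/2$ and has volume at least $30^{-d}V(y)$. Disjointness gives the bound. ∎

**Lemma 3.** *Let $g(x,y,z)$ be the density of a measure of mass $m$ on $S\times S\times\mathbb R^d$, and let $0<u_1,u_2\lesssim1$. Suppose that its one-variable marginals are $\lesssim1$, its two-variable marginals are $\lesssim n/u_1$, and $g\lesssim n^2/(u_1u_2)$. If $m\ge C/(nu_1)$ with $C$ large, then with probability at least $1/2$,*
$$|\{z:g(x,y,z)>0\text{ for some }x\in\mathcal X_1,\ y\in\mathcal X_2\}|\gtrsim u_1u_2m .$$

*Proof.* Let
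$$\varphi(z)=\frac1{n^2}\sum_{x\in\mathcal X_1,\,y\in\mathcal X_2}\frac{g(x,y,z)}{f(x)f(y)}.$$
Then $\mathbb E\int\varphi=m$. Expanding the squares according to which observations coincide gives
$$\operatorname{Var}\int\varphi\lesssim\frac mn+\frac m{nu_1},\qquad\mathbb E\int\varphi^2\lesssim m\Big(1+\frac1{u_1}+\frac1{u_1u_2}\Big).$$
By the inequalities of Chebyshev and Markov, with probability at least $1/2$ we have both $\int\varphi\ge m/2$ and $\int\varphi^2\lesssim m/(u_1u_2)$. Finally, $|\{\varphi>0\}|\ge(\int\varphi)^2/\int\varphi^2$. ∎

**Lemma 4.** *Let $I$ be a nondegenerate interval, $a\notin I$ and $p\ge1$. There are probability measures $\nu_0$ on $I$ and $\nu_1$ on $I\cup\{a\}$, with $\nu_1\{a\}>0$, whose moments of order less than $p$ agree.*

*Proof.* The divided difference on $a$ and $p$ distinct points of $I$ is a signed measure with nonzero weights that annihilates polynomials of degree less than $p$. Choose its sign so that $a$ has positive weight, and normalize its positive and negative parts. ∎

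## References

Aaron, C., Cholaquidis, A. and Fraiman, R. (2017). A generalization of the maximal-spacings in several dimensions and a convexity test. *Extremes* **20** 605–634.

Bárány, I. and Larman, D. G. (1988). Convex bodies, economic cap coverings, random polytopes. *Mathematika* **35** 274–291.

Berman, P., Murzabulatov, M. and Raskhodnikova, S. (2016). Testing convexity of figures under the uniform distribution. In *32nd International Symposium on Computational Geometry*, LIPIcs **51** 17:1–17:15.

Brunel, V.-E. (2018). Methods for estimation of convex sets. *Statistical Science* **33** 615–632.

Delicado, P., Hernández, A. and Lugosi, G. (2014). Data-based decision rules about the convexity of the support of a distribution. *Electronic Journal of Statistics* **8** 96–129.

Ewald, G., Larman, D. G. and Rogers, C. A. (1970). The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space. *Mathematika* **17** 1–20.

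Hartigan, J. A. (1987). Estimation of a convex density contour in two dimensions. *Journal of the American Statistical Association* **82** 267–270.

Hayakawa, S., Lyons, T. and Oberhauser, H. (2023). Estimating the probability that a given vector is in the convex hull of a random sample. *Probability Theory and Related Fields* **185** 705–746.

Juditsky, A. and Nemirovski, A. (2002). On nonparametric tests of positivity/monotonicity/convexity. *The Annals of Statistics* **30** 498–527.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* **113** 221–253.

Rademacher, L. and Vempala, S. (2004). Testing geometric convexity. In *Foundations of Software Technology and Theoretical Computer Science*, Lecture Notes in Computer Science **3328** 469–480.

Reiß, M. and Wahl, M. (2019). Functional estimation and hypothesis testing in nonparametric boundary models. *Bernoulli* **25** 2597–2619.
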